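# An analysis of feature dependencies that naive Bayes can tolerate

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes is optimal when the features are independent given the class and, for equal priors, when they are one-to-one functions of each other. This paper asks which other dependencies it tolerates when the feature marginals are unrestricted. We consider two equiprobable classes, finite-valued features, and exactly known marginals.

First, we prove that naive Bayes is optimal throughout a family of distributions realizing all feasible marginals if and only if the features form independent, equal-size blocks of copies.

Next, we classify all deterministic constraints. Suppose that independent groups of features obey a fixed constraint, and that no allowed state is disproportionately rare. Then the naive Bayes error $R_{NB}$ is bounded by a constant times a power of the best linear error $R_{lin}$, uniformly in the number of groups, if and only if the feasible marginals are described by linear equations and nonnegativity alone.

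Finally, we consider any family closed under independent products and under changes of marginals at fixed interactions. Let $\kappa$ be the supremum of the condition numbers of its standardized covariance matrices, ignoring zero eigenvalues. If $\kappa$ is finite, then $R_{NB}\le 13R_{lin}^{1/(4\kappa)}$ for any two members with the same support, even when their dependencies differ. The exponent is optimal within a factor of 16. If $\kappa$ is infinite, naive Bayes can approach chance while $R_{lin}\to0$. For bounded-degree Ising models, the change occurs exactly at the tree uniqueness threshold.

## 1. Introduction

The naive Bayes classifier replaces each class-conditional distribution by the product of its marginals. The result is a linear rule that is easy to train and often accurate even when the product is a poor approximation (Domingos & Pazzani, 1997). With unlimited data it cannot beat the best linear rule, and its attraction is that it needs few examples (Ng & Jordan, 2001).

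Which dependencies make the loss in accuracy small? Rish, Hellerstein and Thathachar (2001) proved that, for equal priors, naive Bayes is optimal when the features are one-to-one functions of each other. Their simulations placed its worst behavior between this extreme and independence, and showed that mutual information between features does not predict its error. They called for better data characteristics and, ultimately, for a characterization of the distributions on which the independence assumption does no harm.

Later work gave partial answers. Zhang (2004) described, example by example, when dependencies leave the decision unchanged. Kuncheva (2006) proved optimality for two binary features with equal covariances in two equiprobable classes, and Kuncheva and Hoare (2008) bounded the excess error for two binary features. Bickel and Levina (2004) showed that for Gaussian classes with a common covariance, the loss is controlled by the condition number of the correlation matrix. Balasubramanian et al. (2026) constructed Curie–Weiss models on which the Bayes error vanishes but the naive Bayes error does not. These results concern individual examples, two features, or particular parametric models.

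Here we fix the type of dependence, let the marginals vary freely, and obtain three necessary and sufficient conditions. The first concerns exact optimality. In a family that realizes all feasible marginals, the two extremes of Rish et al., and their combination in blocks of equal size, are the only possibilities (Theorem 2). No parametric form is assumed.

Since exact optimality is so rare, we then ask when the naive Bayes error is bounded by a power of the best linear error, uniformly in the number of features. The best linear rule is the appropriate benchmark, because classes with different dependencies can have equal marginals and a tiny Bayes error. For independent groups of features under a deterministic constraint, and subject to a nondegeneracy condition, the answer depends only on the shape of the set of feasible marginals (Theorem 5). One-hot codes, rankings and overlapping bigrams are tolerated. Implications, AND gates and XOR gates are not.

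The third condition applies to families closed under independent products and under changes of marginals at fixed interactions. There the answer is given by a condition number that equals 1 at both extremes (Theorem 7). The two classes must share a support, but may otherwise have unrelated dependencies. As an application we locate a sharp phase transition for naive Bayes on bounded-degree Ising models (Theorem 9).

Our upper bound on the naive Bayes error uses entropic independence, a tool from the theory of Markov chains (Anari et al., 2021). The main new step is a lower bound, in terms of the same quantity, on the error of *every* linear classifier (Theorem 3). It needs no assumption on the weights, the domain sizes, or the smallest probabilities.

All results concern bias: the marginals are known exactly. The power bounds compare error exponents and are numerically informative only when the best linear error is small.

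## 2. Definitions and Background

Let $X_1,\dots,X_n$ be features with finite domains, and let $S$ be the set of allowed states. Deterministic dependencies are expressed by leaving states out of $S$. We delete constant features and values that never occur in $S$.

A *literal* is a pair $(i,v)$ of a feature and one of its values, and $L$ is the set of literals. A state $x$ has an indicator vector $e(x)\in\{0,1\}^L$. The *marginal vector* of a distribution $\nu$ on $S$ is $E_\nu e(X)$. The feasible marginal vectors form the polytope
$$K=\operatorname{conv}\{e(x):x\in S\},$$
whose vertices are exactly the points $e(x)$. Let $K^\circ$ be its relative interior and $T$ the linear space parallel to it.

A weight vector $f\in\mathbb R^L$ defines the *score* $f(x)=\langle f,e(x)\rangle$. This score is constant on $S$ exactly when $f\in T^\perp$. Arithmetic on vectors is coordinatewise, and logarithms are natural.

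A *problem* is a pair $(P,Q)$ of distributions on $S$, for classes 0 and 1, with marginal vectors $p,q\in K^\circ$. The priors are equal. Naive Bayes uses the weights $s=\log(q/p)$. It chooses class 1 if $s(x)>0$ and class 0 if $s(x)<0$, breaking ties arbitrarily. A *linear classifier* chooses class 1 exactly when $f(x)>t$, for some $f$ and $t$. We write $R_{NB}$, $R_{lin}$ and $R^*$ for the errors of naive Bayes, the best linear classifier, and the Bayes classifier.

Naive Bayes is *competitive* on a collection of problems, with exponent $\gamma>0$, if $R_{NB}\le A R_{lin}^\gamma$ throughout the collection for some constant $A$. It *collapses* if the collection contains a sequence with $R_{lin}\to0$ and $R_{NB}\to1/2$.

A family of distributions on $S$ with marginal vectors in $K^\circ$ is *complete* if every point of $K^\circ$ is the marginal vector of some member. For example, the positive product distributions form a complete family on the full state space.

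Put $d(y,z)=y\log(y/z)-y+z$. We use the elementary bounds
$$\frac{(y-z)^2}{2\max(y,z)}\le d(y,z)\le\frac{(y-z)^2}{z}.\tag{1}$$
For joint distributions, $KL(\nu\|P)=\sum_x d(\nu(x),P(x))$. For marginal vectors, $D(m,p)=\sum_\ell d(m_\ell,p_\ell)$ is the sum of the KL-divergences of the individual features. For $m\in K$,
$$\langle s,m\rangle=D(m,p)-D(m,q).\tag{2}$$

We call $S$ *flat* if every nonnegative vector in the affine hull of $K$ belongs to $K$. The following sets are flat:

- the full state space;
- any set on which all features are functions of $X_1$;
- binary vectors with a fixed number of ones, including one-hot codes;
- rankings, with $X_i$ the position of item $i$, by Birkhoff's theorem;
- the overlapping bigrams of a string, since consistent bigram marginals are realized by a Markov chain.

The binary constraints $X_1\le X_2$, $X_3=X_1\wedge X_2$ and $X_3=X_1\oplus X_2$ are not flat. Each defines a proper subset of the cube with the same affine hull as the cube.

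**Lemma 1** *If $S$ is not flat, some facet $F$ of $K$ contains a point with all coordinates positive.*

**Proof.** Join a point of $K^\circ$, whose coordinates are all positive, to a nonnegative point of the affine hull outside $K$. The segment leaves $K$ before its endpoint, at a positive vector. ■

With such a facet we associate a score $g$ that is zero on the states in $F$ and at least 1 on the other states of $S$. It is obtained by scaling the facet inequality.

## 3. Naive Bayes optimality for arbitrary marginals

We first ask whether there is a third kind of dependence, besides independence and copying, under which naive Bayes is optimal whatever the marginals are.

**Theorem 2** *Let $\mathcal M$ be a complete family on $S$. Naive Bayes is Bayes-optimal for every pair in $\mathcal M$ if and only if the features can be partitioned into blocks of equal size such that*

1. *within each block, the features are one-to-one functions of each other on $S$; and*
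2. *the blocks are independent under every member of $\mathcal M$.*

**Proof.** Write $\Pi_m(x)=\prod_i m(i,x_i)$. If the conditions hold with block size $r$, then $\Pi_p(x)=P(x)^r$ on $S$, so naive Bayes makes the Bayes decision.

Conversely, assume optimality. For $P,Q\in\mathcal M$, the inequality $\Pi_q(x)>\Pi_p(x)$ then implies $Q(x)\ge P(x)$. Call two states *neighbors* if they span an edge of $K$. Recall that the graph of a polytope is connected and that the edge directions at any vertex span $T$ (Ziegler, 1995).

*Step 1: a functional equation.* Fix $P\in\mathcal M$, a state $x$, and a neighbor $y$ that differs from $x$ in $r$ features. For $0<t<1$, choose $Q_k\in\mathcal M$ whose marginal vectors $q_k$ tend to $te(x)+(1-t)e(y)$. Only one distribution on $S$ has this limiting marginal vector. Hence $Q_k(x)\to t$, while $\Pi_{q_k}(x)\to t^r$.

Thus $t^r>\Pi_p(x)$ implies $t\ge P(x)$, and $t^r<\Pi_p(x)$ implies $t\le P(x)$. It follows that
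$$P(x)=\Pi_p(x)^{1/r}.\tag{3}$$
Since $0<\Pi_p(x)<1$, all edges at $x$ have the same $r$. By connectivity, so do all edges of $K$. Summing (3) and using completeness and continuity gives
$$\sum_{x\in S}\Pi_m(x)^{1/r}=1\qquad\text{for all }m\in K.\tag{4}$$

*Step 2: the neighbors of one state.* Fix $x$. For a neighbor $y$, let $A_y$ be the set of $r$ features in which it differs from $x$. Take distinct neighbors $y,z$, and let $j$ count the features with $y_i=z_i\ne x_i$. At $m=(1-2t)e(x)+te(y)+te(z)$, the terms of (4) for $x,y,z$ sum to
$$1-2t+2\cdot2^{j/r}t+O(t^2).$$
This is at most 1 for all small $t>0$, so $j=0$.

Consequently $y$ and $z$ differ in exactly $k=|A_y\cup A_z|$ features, where $r\le k\le2r$. At the midpoint of $e(y)$ and $e(z)$, every nonzero term of (4) equals $2^{-k/r}$. So $2^{k/r}$ is an integer. It cannot be 3, and therefore $k=r$ or $k=2r$. In other words, $A_y$ and $A_z$ are equal or disjoint.

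*Step 3: the blocks.* Let $v\ne x_i$ be a value of feature $i$. The coordinate $(i,v)$ is not constant on $K$, so some edge direction at $x$ changes it. Thus some neighbor has $y_i=v$, and by Step 2 exactly one does. In particular, the distinct sets $A_y$ partition the features into blocks of size $r$. For a feature $i$ in a block $A$, the values other than $x_i$ correspond bijectively to the neighbors with $A_y=A$.

If $i,i'\in A_y$, the coordinates $(i,y_i)$ and $(i',y_{i'})$ agree at $e(x)$ and on every edge direction at $x$. They therefore agree on all of $K$. So every $u\in S$ satisfies $u_i=y_i\iff u_{i'}=y_{i'}$, which proves condition 1.

Now (3) says that, for $u\in S$, $P(u)$ is the product of the probabilities of its block values. These products sum to 1 over $S$, so $P$ is the product of its block marginals. ■

Completeness matters here. Kuncheva's (2006) families are not complete, because a fixed nonzero covariance is incompatible with sufficiently extreme marginals.

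## 4. Naive Bayes versus the best linear classifier

We now turn from optimality to competitiveness. Let $0<a\le b$. A distribution $P$ with support $S$ is *$(a,b)$-regular* if it has the following two properties.

**(U)** Every distribution $\nu$ on $S$, with marginal vector $m$, satisfies $D(m,p)\le b\,KL(\nu\|P)$.

**(L)** Every $m\in K$ is the marginal vector of some $\nu$ on $S$ such that
$$a\,KL(\nu\|P)\le D(m,p),\qquad \operatorname{Var}_\nu f(X)\le b\sum_\ell m_\ell f_\ell^2\quad\text{for all }f.$$

Property (U) is entropic independence (Anari et al., 2021). Property (L) says that any feasible change of marginals can be made at a proportionate cost. The next two sections verify both properties for large classes of distributions.

**Theorem 3** *Let $S$ be flat, let $P$ and $Q$ be $(a,b)$-regular with support $S$, and put*
$$B=\min_{m\in K}\tfrac12\big(D(m,p)+D(m,q)\big).$$
*Then*
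$$R_{NB}\le e^{-B/b},\qquad R_{lin}\ge\tfrac18e^{-(4B+8b)/a}.$$
*In particular, $R_{NB}\le13R_{lin}^{\,a/(4b)}$.*

**Proof.** *Upper bound.* We condition on the error event, as in Csiszár (1984). Let $E=\{x\in S:s(x)\ge0\}$. If $E$ is nonempty, let $m'$ be the marginal vector of $P(\cdot|E)$. By (2), $D(m',p)\ge D(m',q)$. Hence (U) gives
$$B\le D(m',p)\le b\log\frac1{P(E)}.$$
So $P(s\ge0)\le e^{-B/b}$. By symmetry, $Q(s\le0)\le e^{-B/b}$.

*Lower bound.* Let $m$ attain $B$. The function being minimized is $\sum_\ell m_\ell\log(m_\ell/\sqrt{p_\ell q_\ell})$. All coordinates of $m$ are positive, since otherwise its derivative toward $p$ would be $-\infty$. By flatness, $m\in K^\circ$. Therefore $\log(m/\sqrt{pq})\in T^\perp$, and
$$D(m',p)+D(m',q)=2B+2D(m',m)\qquad(m'\in K).\tag{5}$$

Fix a linear classifier $(f,t)$. Knowing the mean of $f$ does not locate its median, since rare literals may carry very large weights. We construct two perturbations of $m$ that remove the troublesome literals on either side. Let $w$ maximize $\langle f,w\rangle$ subject to
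$$w\in T,\qquad -m\le w\le m,\qquad \sum_\ell w_\ell^2/m_\ell\le2b,$$
and put $u=w/m$. All the inequalities are strict at $w=0$, so the Karush–Kuhn–Tucker conditions hold:
$$f=z+\mu u+\alpha^+-\alpha^-,\qquad z\in T^\perp,\quad\mu\ge0,\quad\alpha^\pm\ge0.\tag{6}$$
Here $\alpha^\pm_\ell=0$ unless $w_\ell=\pm m_\ell$, and $\mu=0$ unless $\sum_\ell m_\ell u_\ell^2=2b$. Let $\tau$ be the constant value of $z(x)$ on $S$.

By flatness, $m\pm w\in K$. Apply (L) to $P$ and $m+w$ to obtain $\nu^+$, and to $Q$ and $m-w$ to obtain $\nu^-$. By (1), $D(m\pm w,m)\le2b$. Thus (5) gives
$$KL(\nu^+\|P),\ KL(\nu^-\|Q)\le(2B+4b)/a.\tag{7}$$

We claim that
$$\nu^+(f\ge\tau)\ge\tfrac12,\qquad\nu^-(f\le\tau)\ge\tfrac12.\tag{8}$$
Literals with $\alpha^-_\ell>0$ have probability zero under $\nu^+$. By (6), $f(X)\ge\tau+\mu u(X)$ almost surely. If $\mu=0$, the first claim follows. Otherwise, using $\sum_\ell w_\ell=0$,
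$$E_{\nu^+}u(X)=\langle u,m+w\rangle=2b,\qquad
\operatorname{Var}_{\nu^+}u(X)\le b\sum_\ell2m_\ell u_\ell^2=4b^2.$$
The one-sided Chebyshev inequality gives $\nu^+(u\le0)\le1/2$, proving the first claim. Under $\nu^-$ we have $f(X)\le\tau+\mu u(X)$, and the same argument applies with signs reversed.

If $\tau>t$, the classifier's error event for class 0 has $\nu^+$-probability at least $1/2$. If $\tau\le t$, its error event for class 1 has $\nu^-$-probability at least $1/2$. For any event $E$ with $\nu(E)\ge1/2$, data processing gives
$$KL(\nu\|P)\ge\tfrac12\log\frac1{P(E)}-\log2,$$
and likewise for $Q$. By (7), one of the two class-conditional errors is at least $\frac14e^{-(4B+8b)/a}$. This proves the lower bound.

Finally, $R_{NB}\le e^2(8R_{lin})^{a/(4b)}$, and $e^2\,8^{1/4}<13$. ■

## 5. Naive Bayes on deterministic dependencies

Which constraints $S$ can naive Bayes tolerate? We consider data made of $N$ groups of features, independent given the class, with each group taking values in $S$. Thus $P=P_1\times\dots\times P_N$ and $Q=Q_1\times\dots\times Q_N$. We seek bounds that do not depend on $N$ or on the marginals.

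A distribution on $S$ may be arbitrarily close to obeying a further constraint, and the question is about $S$ only if we exclude this. For $0<\eta\le1$, call a distribution $P$ on $S$ with $p\in K^\circ$ *$\eta$-spread* if $P(x)\ge\eta\,\nu(x)$ for every state $x$ and every $\nu$ on $S$ with the same marginals. The marginals themselves may be arbitrarily extreme.

For $\eta\le1/|S|$, the $\eta$-spread distributions form a complete family. Indeed, among the distributions with given marginals, choose for each $x$ one that maximizes $\nu(x)$, and average these choices. The condition is also typical. Shrinking the polytope of distributions with these marginals toward that average, by the factor $1-\eta|S|$, produces only $\eta$-spread distributions. They therefore occupy at least a fraction $1-\eta|S|^2$ of its volume.

We need two classical facts. The first is Hoffman's (1952) bound: if a distribution $\rho$ on $S$ has marginal vector $m'$ and $m\in K$, then some $\nu$ with marginal vector $m$ satisfies $\|\nu-\rho\|_1\le H\|m-m'\|_1$, where $H$ depends only on $S$.

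The second concerns *elementary* vectors of $T$, the nonzero vectors of minimal support. There are finitely many up to scaling. Every $w\in T$ is a sum of at most $|L|$ elementary vectors, each of whose nonzero coordinates has the sign of the corresponding coordinate of $w$ (Rockafellar, 1969).

**Lemma 4** *Let $S$ be flat. There is a constant $C=C(S,\eta)$ such that, for every $\eta$-spread $P$ and every $m\in K$, some $\nu$ with marginal vector $m$ satisfies $KL(\nu\|P)\le C\,D(m,p)$.*

**Proof.** Write $D=D(m,p)$, and let $\lesssim$ hide constants depending only on $S$ and $\eta$. Put $M(x)=\min_i p(i,x_i)$. The vector $(p-M(x)e(x))/(1-M(x))$ belongs to $K$ by flatness. So some distribution with marginals $p$ gives $x$ probability $M(x)$, and
$$P(x)\ge\eta M(x).\tag{9}$$

Decompose $m-p=\sum_jw^j$ into elementary vectors as above. Let $c_j=\|w^j\|_\infty$, and let $\epsilon_j$ be the least value of $p$ on the support of $w^j$. At a literal attaining $\epsilon_j$ we have $c_j\lesssim|w^j_\ell|\le|m_\ell-p_\ell|$. Hence (1) gives
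$$\frac{c_j^2}{\epsilon_j+c_j}\lesssim D.\tag{10}$$

The vector $p+(\epsilon_j/c_j)w^j$ lies between $0$ and $2p$, and so belongs to $K$. By Hoffman's bound, it is the marginal vector of some $\nu^j$ with $\|\nu^j-P\|_1\lesssim\epsilon_j$. Also $\nu^j(x)\le2M(x)\le2P(x)/\eta$. The signed measure $\sigma^j=(c_j/\epsilon_j)(\nu^j-P)$ therefore has marginal vector $w^j$ and satisfies
$$|\sigma^j(x)|\le\frac{2c_j}{\eta\epsilon_j}P(x),\qquad
\|\sigma^j\|_1\lesssim c_j,\qquad
\sum_x\frac{\sigma^j(x)^2}{P(x)}\lesssim\frac{c_j^2}{\epsilon_j}.$$

Call $j$ *small* if $c_j/\epsilon_j\le\eta/(2|L|)$. Then $\rho=P+\sum_{j\text{ small}}\sigma^j$ is a probability distribution, and (10) gives $\sum_x(\rho(x)-P(x))^2/P(x)\lesssim D$. For every other $j$, (10) gives $c_j\lesssim D$. A second use of Hoffman's bound yields $\nu$ with marginal vector $m$ and $\|\nu-\rho\|_1\lesssim D$. Together these estimates imply
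$$\sum_x\big(\sqrt{\nu(x)}-\sqrt{P(x)}\big)^2\lesssim D.\tag{11}$$

It remains to bound each term $d(\nu(x),P(x))$. If $\nu(x)\le2P(x)/\eta$, it is $\lesssim D$ by (1) and (11). Otherwise, choose a literal $\ell$ of $x$ with $p_\ell=M(x)$. By (9), $m_\ell\ge\nu(x)>2p_\ell$, and
$$d(\nu(x),P(x))\le m_\ell\log\frac{m_\ell}{\eta p_\ell}\lesssim d(m_\ell,p_\ell)\le D.$$
The middle step uses $\log(z/\eta)\lesssim\log z-1+1/z$ for $z\ge2$. Summing over $S$ completes the proof. ■

We can now classify all constraints.

**Theorem 5** *Fix $S$, and consider problems made of any number of independent groups on $S$.*

1. *If $S$ is flat, then for every $\eta$ there is $\gamma=\gamma(S,\eta)>0$ such that $R_{NB}\le13R_{lin}^\gamma$ whenever all $P_j$ and $Q_j$ are $\eta$-spread.*
2. *If $S$ is not flat, then for every complete family $\mathcal M$, naive Bayes collapses on the problems $(P^N,Q^N)$ with $P,Q\in\mathcal M$ and $N\ge1$.*

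*In particular, for $\eta\le1/|S|$, naive Bayes is competitive on independent $\eta$-spread groups if and only if $S$ is flat.*

**Proof.** *Part 1.* The set $S^N$ is flat, since its marginal polytope is $K^N$. We show that a product of $\eta$-spread distributions is $(a,b)$-regular with $a=\min(1,1/C)$ and $b=n$, the number of features in one group.

Let $\nu$ have marginal vector $m$ and group marginals $\nu_j$. Data processing, followed by superadditivity of divergence from a product, gives
$$D(m,p)\le n\sum_jKL(\nu_j\|P_j)\le n\,KL(\nu\|P).$$
This is (U). For (L), take the product of the distributions supplied by Lemma 4. Divergences and variances add over the groups, and within a group $f(x)^2\le n\sum_i f(i,x_i)^2$. Theorem 3 now applies.

*Part 2.* Take $F$ and $g$ from Lemma 1. The facet has dimension at least one, because every vertex of $K$ has a zero coordinate. Choose a positive vector $\bar m$ in the relative interior of $F$, outside the affine hull of every set of vertices of $F$ that does not affinely span $F$. The support of any distribution with marginal vector $\bar m$ then spans $F$.

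Fix a nonzero vector $w$ parallel to $F$ and a point $m^\circ\in K^\circ$. For small $\delta>0$, put
$$p=\bar m+\delta^3(m^\circ-\bar m),\qquad
q=\bar m+\delta w+\delta^{3/2}(m^\circ-\bar m),\qquad
N=\lfloor\delta^{-7/4}\rfloor.$$
Both vectors lie in $K^\circ$, so they are the marginal vectors of some $P,Q\in\mathcal M$. We have
$$P(g>0)\le\langle g,p\rangle=O(\delta^3),\qquad
Q(g>0)\ge\frac{\langle g,q\rangle}{\max_S g}=\Omega(\delta^{3/2}).$$
Consider the linear rule that chooses class 1 when the sum of $g$ over the groups is positive. Its error tends to zero, since $N\delta^3\to0$ and $N\delta^{3/2}\to\infty$.

The naive Bayes weights in one group are $s=\delta w/\bar m+o(\delta)$. The score $w/\bar m$ is not constant on $F$, since $\langle w/\bar m,w\rangle>0$. It therefore has positive variance under every distribution with marginal vector $\bar m$. By compactness, its variance is bounded below for all distributions on $S$ with nearby marginals.

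Thus, under either class, one group's naive Bayes score has magnitude $O(\delta)$ and variance $\Theta(\delta^2)$. By (1) and (2), its mean is $O(\delta^2)$. For the sum over $N$ groups, the ratio of mean to standard deviation is $O(\delta\sqrt N)\to0$. By the Berry–Esseen theorem, both class-conditional errors tend to $1/2$. ■

## 6. Naive Bayes on probabilistic dependencies

We next allow dependencies that connect arbitrarily many features. A *tilt* of $P$ is a distribution proportional to $P(x)e^{f(x)}$. Tilting changes the marginals and preserves the support and all log-linear interactions. It is a standard way to hold the dependence of discrete variables fixed (Geenens, 2020).

For $P$ with support $S$, consider the matrix used in multiple correspondence analysis,
$$\Gamma(P)=\operatorname{diag}(p)^{-1/2}\operatorname{Cov}_P(e(X))\operatorname{diag}(p)^{-1/2}.$$
Let $\lambda_{\max}(P)$ and $\lambda_{\min}(P)$ be its largest and smallest *nonzero* eigenvalues, and put $\operatorname{cond}(P)=\lambda_{\max}/\lambda_{\min}$. The kernel of $\Gamma$ is $\sqrt p\,T^\perp$. Hence these two eigenvalues are the extreme values, over $f\notin T^\perp$, of
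$$\frac{\operatorname{Var}_Pf(X)}{\|f\|_p^2},\qquad\text{where}\quad
\|f\|_p^2=\min_{h\in f+T^\perp}\sum_\ell p_\ell h_\ell^2.\tag{12}$$
For independent features all nonzero eigenvalues equal 1. For $n$ copies of a feature they all equal $n$. So $\operatorname{cond}(P)=1$ at both extremes, although mutual information is minimal at one and maximal at the other.

A bound on $\lambda_{\max}$ is known as spectral independence (Anari et al., 2020). Anari et al. (2021) proved that such a bound under all tilts implies (U). We need a two-sided version.

**Lemma 6** *Let $P$ have support $S$. Suppose that, for every tilt of $P$, the nonzero eigenvalues of $\Gamma$ lie in $[a,b]$, where $a>0$. Then $S$ is flat and $P$ is $(a,b)$-regular.*

**Proof.** We use standard facts about exponential families (Wainwright & Jordan, 2008). Each $m\in K^\circ$ is the marginal vector of a unique tilt $P_m$. This tilt minimizes $KL(\nu\|P)$ among distributions with marginal vector $m$. The function $I(m)=KL(P_m\|P)$ is smooth, and its Hessian on $T$ is the inverse of the covariance under $P_m$.

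The second derivatives of $I$ and $D(\cdot,p)$ at $m$, in a direction $w\in T$, are therefore
$$I''=\max_{f\notin T^\perp}\frac{\langle f,w\rangle^2}{\operatorname{Var}_{P_m}f(X)},\qquad
D''=\sum_\ell\frac{w_\ell^2}{m_\ell}=\max_{f\notin T^\perp}\frac{\langle f,w\rangle^2}{\|f\|_m^2}.$$
The last equality is Cauchy–Schwarz, attained at $f=w/m$. By (12), $aI''\le D''\le bI''$. Both functions vanish to first order at $p$, so integration along a segment gives
$$aI(m)\le D(m,p)\le bI(m).$$
This proves (U) for interior marginals. With (12), it also proves (L) for interior marginals, taking $\nu=P_m$. On the boundary, (U) follows by continuity, and (L) by taking a convergent subsequence of tilts.

Suppose that $S$ is not flat. Take $F$, $g$ and a positive $\bar m\in F$ from Lemma 1. As $m\to\bar m$ within $K^\circ$,
$$\operatorname{Var}_{P_m}g(X)\le(\max_S g)\langle g,m\rangle\to0.$$
But $\|g\|_m^2\ge(\min_\ell m_\ell)\operatorname{dist}(g,T^\perp)^2$ stays bounded away from zero. This contradicts $a>0$. ■

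The condition number is both necessary and sufficient for competitiveness, and it determines the best exponent up to a constant factor.

**Theorem 7** *Let $\mathcal F$ be a family of distributions, on any finite numbers of finite-valued features, that is closed under tilts and independent products. Put $\kappa=\sup_{P\in\mathcal F}\operatorname{cond}(P)$, and consider all problems formed by two members of $\mathcal F$ with the same support.*

1. *If $\kappa<\infty$, every such problem satisfies*
$$R_{NB}\le13R_{lin}^{1/(4\kappa)}.$$
*Naive Bayes is not competitive with any exponent greater than $4\kappa/(1+\kappa)^2$.*
2. *If $\kappa=\infty$, naive Bayes collapses.*

**Proof.** The spectrum of an independent product is the union of the spectra of its factors. Thus $\lambda_{\max}(P)/\lambda_{\min}(P')\le\kappa$ for all $P,P'\in\mathcal F$. If $\kappa<\infty$, all nonzero eigenvalues in the family lie in an interval $[a,b]$ with $b/a=\kappa$. Lemma 6 and Theorem 3 give the inequality.

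For the negative statements, we reproduce the Gaussian worst case of Bickel and Levina (2004) inside $\mathcal F$. Fix $P\in\mathcal F$, with matrix $\Gamma$ and condition number $k$. Let
$$y=y_{\min}/\lambda_{\min}+y_{\max}/\lambda_{\max},$$
where $y_{\min},y_{\max}$ are the corresponding unit eigenvectors, taken equal if $k=1$. Put $v_j=y^{\top}\Gamma^jy$. Direct calculation gives
$$\frac{v_2}{\sqrt{v_1v_3}}=\frac{2\sqrt k}{1+k}.$$

Let $Q$ be the tilt of $P$ by $\epsilon y/\sqrt p$. Then $q=p+\epsilon\sqrt p\,\Gamma y+O(\epsilon^2)$, so $s=\epsilon\,\Gamma y/\sqrt p+O(\epsilon^2)$. Up to errors $O(\epsilon^3)$, under $P$ and $Q$ respectively:

- the true log-likelihood ratio has mean $\mp\epsilon^2v_1/2$ and variance $\epsilon^2v_1$;
- the naive Bayes score has mean $\mp\epsilon^2v_2/2$, by (2), and variance $\epsilon^2v_3$.

Both scores have magnitude $O(\epsilon)$. Fix $z>0$, put $\epsilon=2z/\sqrt{Nv_1}$, and consider $(P^N,Q^N)$. Its Bayes rule is linear. As $N\to\infty$, the central limit theorem gives
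$$R_{lin}=R^*\to\Phi(-z),\qquad R_{NB}\to\Phi\Big(-\frac{2\sqrt k}{1+k}\,z\Big),$$
where $\Phi$ is the standard normal distribution function.

Since $\log\Phi(-z)\sim-z^2/2$, letting $z\to\infty$ rules out exponents above $4k/(1+k)^2$. Letting $k\to\kappa$ completes part 1. For part 2, take $k\to\infty$ and $z=k^{1/4}$, with $N$ sufficiently large for each $k$. ■

This agrees with the observation that naive Bayes is worst between the extremes. Two binary features with correlation $\rho$, $|\rho|<1$, have condition number $(1+|\rho|)/(1-|\rho|)$. It grows without bound as $|\rho|\to1$, and returns to 1 at $|\rho|=1$, where the small eigenvalue becomes zero. It also shows that, over many groups and unrestricted marginals, nearly functional dependence is not as safe as functional dependence.

When the two classes share their interactions, the Bayes rule is linear, and there is also a bound that is useful at moderate error rates.

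**Theorem 8** *Let $P$ satisfy the hypothesis of Lemma 6, let $Q$ be a tilt of $P$, and put $\kappa=b/a$. Then*
$$R_{NB}-R^*\le\min\Big\{\frac{\log\kappa}{e},\ (R^*)^{1/\kappa}\Big\}.$$

**Proof.** Both distributions are $(a,b)$-regular. Let $I_P(m)$ be the minimum of $KL(\nu\|P)$ over distributions with marginal vector $m$, and define $I_Q$ likewise. Since $\log(Q/P)$ is a score, $KL(\nu\|P)-KL(\nu\|Q)$ depends only on $m$. It therefore equals $I_P(m)-I_Q(m)$.

Let $E$ be the set of states where naive Bayes chooses class 0 although $Q>P$. If $E$ is nonempty, let $\nu=Q(\cdot|E)$, with marginal vector $m$. By (2) and regularity,
$$aI_P(m)\le D(m,p)\le D(m,q)\le bI_Q(m).$$
Hence
$$\log\frac1{P(E)}\le KL(\nu\|P)\le KL(\nu\|Q)+(\kappa-1)I_Q(m)\le\kappa\log\frac1{Q(E)}.$$
So $P(E)\ge Q(E)^\kappa$. Similarly, $Q(E')\ge P(E')^\kappa$ for the set $E'$ where naive Bayes chooses class 1 although $P>Q$.

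The excess error is $\frac12[Q(E)-P(E)+P(E')-Q(E')]$. The first bound follows from
$$t-t^\kappa=\int_1^\kappa t^r\log(1/t)\,dr\le\int_1^\kappa\frac{dr}{er}\qquad(0<t\le1).$$
The second follows from concavity of $t^{1/\kappa}$ and $P(E)+Q(E')\le2R^*$. ■

For example, Williams (2024) studied naive Bayes applied to the bits of a one-hot code. If the categories have probabilities $\pi_i$, then for $f(x)=\sum_iw_ix_i$,
$$\operatorname{Var}f=\min_c\sum_i\pi_i(w_i-c)^2,\qquad
\|f\|_p^2=\min_c\sum_i\pi_i(1-\pi_i)(w_i-c)^2.$$
Thus $\lambda_{\min}\ge1$. The covariance of the bits has nonpositive off-diagonal entries and zero row sums, so as a quadratic form it is at most twice its diagonal. Thus $\lambda_{\max}\le2$. By Theorem 8, one-hot encoding any number of class-conditionally independent variables with positive probabilities gives $R_{NB}\le R^*+\sqrt{R^*}$.

Our last question is how strong the interactions in a graphical model can be before naive Bayes collapses. Let $\mathcal I(\Delta,\beta)$ consist of all Ising models
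$$P(x)\propto\exp\Big(\sum_{\{i,j\}\in G}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{-1,1\}^n,$$
on graphs $G$ of maximum degree at most $\Delta$, with $|J_{ij}|\le\beta$ and arbitrary $n$ and $h$. The two classes may use different graphs, couplings and fields.

**Theorem 9** *Let $\Delta\ge3$ and $\theta=\tanh\beta$. If $(\Delta-1)\theta<1$, naive Bayes is competitive on $\mathcal I(\Delta,\beta)$, and Theorem 7 applies with*
$$\kappa\le\frac{(\Delta+1)e^{4\beta\Delta}(1+\theta)}{1-(\Delta-1)\theta}.$$
*If $(\Delta-1)\theta\ge1$, naive Bayes collapses.*

**Proof.** The family is closed under tilts and products. By (12), $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of the ordinary correlation matrix.

*The largest eigenvalue below the threshold.* Bounds of this kind are known (Weitz, 2006; Chen et al., 2020). We give the short argument for unequal couplings. The correlation matrix is similar to the matrix
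$$\Psi_{ij}=\frac{\operatorname{Cov}(X_i,X_j)}{\operatorname{Var}X_i}=P(X_j=1|X_i=1)-P(X_j=1|X_i=-1).$$
Put $U=1/(1-(\Delta-1)\theta)$. We show by induction on $n$ that $\sum_j|\Psi_{ij}|\le1+\deg(i)\theta U$. This is clear for $n=1$.

Conditioning on $X_i=1$ or on $X_i=-1$ gives two models on $G-i$ whose fields differ by $2J_{ik}$ at each neighbor $k$. Change these fields one at a time. Each change moves $P(X_k=1)$ by at most $\tanh|J_{ik}|\le\theta$, and preserves the conditional distribution given $X_k$. In $G-i$, vertex $k$ has degree at most $\Delta-1$, so by induction its absolute row sum is at most $1+(\Delta-1)\theta U=U$. Each change therefore moves the probabilities $P(X_j=1)$ by at most $\theta U$ in total. This proves the claim, and $\lambda_{\max}\le1+\Delta\theta U=(1+\theta)U$.

*The smallest eigenvalue.* The log-odds of $X_i$ given the other features lie in an interval of length $4\beta\Delta$, which also contains its marginal log-odds. The logarithm of a binary variable's variance is 1-Lipschitz in its log-odds. Every such conditional variance is therefore at least $e^{-4\beta\Delta}\operatorname{Var}X_i$.

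For an independent set $A$ of $G$, conditioning on its complement gives
$$\operatorname{Var}\sum_iw_iX_i\ge e^{-4\beta\Delta}\sum_{i\in A}w_i^2\operatorname{Var}X_i.$$
Averaging over the classes of a proper $(\Delta+1)$-coloring yields $\lambda_{\min}\ge e^{-4\beta\Delta}/(\Delta+1)$. This proves the bound on $\kappa$.

*At and above the threshold.* For every $r$ there is a $\Delta$-regular graph of girth greater than $2r$ (Erdős & Sachs, 1963). Give it couplings $\beta$ and zero fields. In a zero-field ferromagnet, correlations are nonnegative and do not increase when edges are deleted (Griffiths, 1967). Keeping only a shortest path shows that vertices at distance $l$ have correlation at least $\theta^l$. Every row sum of the correlation matrix is thus at least
$$\sum_{l=1}^r\Delta(\Delta-1)^{l-1}\theta^l\ge r.$$
So $\lambda_{\max}\ge r$, while $\lambda_{\min}\le1$ because the diagonal entries equal 1. Hence $\kappa=\infty$, and Theorem 7 applies. ■

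## 7. Conclusions

For two equiprobable classes and finite-valued features, we have given three characterizations of the dependencies that naive Bayes tolerates when the marginals vary freely. Exact optimality on a complete family occurs only for independent, equal-size blocks of copies. A deterministic constraint on independent, spread groups is tolerated precisely when it is flat. A family closed under tilts and products is tolerated, for classes with a common support, precisely when its condition numbers are bounded. In the last two cases there is no intermediate behavior: naive Bayes is either competitive with every linear classifier or it collapses.

The condition number also explains why mutual information is a poor predictor. Mutual information measures how far the features are from independence. The worst-case performance of naive Bayes depends on how unevenly different directions of evidence are counted, and counting all of them the same number of times does no harm.

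Directions for future work include closing the constant-factor gap in the exponent of Theorem 7, finding explicit exponents for flat constraints such as rankings, and combining these bias bounds with the error of estimating marginals from a finite sample.

## References

Anari, N., Jain, V., Koehler, F., Pham, H. T., & Vuong, T.-D. (2021). Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.

Anari, N., Liu, K., & Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *Proceedings of FOCS 2020*.

Balasubramanian, K., Podkopaev, A., & Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.

Bickel, P. J., & Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, *10*, 989–1010.

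Chen, Z., Liu, K., & Vigoda, E. (2020). Rapid mixing of Glauber dynamics up to uniqueness via contraction. *Proceedings of FOCS 2020*.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, *12*, 768–793.

Domingos, P., & Pazzani, M. (1997). On the optimality of the simple Bayesian classifier under zero-one loss. *Machine Learning*, *29*, 103–130.

Erdős, P., & Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, *12*, 251–257.

Geenens, G. (2020). Copula modeling for discrete random vectors. *Dependence Modeling*, *8*, 417–440.

Griffiths, R. B. (1967). Correlations in Ising ferromagnets. I. *Journal of Mathematical Physics*, *8*, 478–483.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, *49*, 263–265.

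Kuncheva, L. I. (2006). On the optimality of Naïve Bayes with dependent binary features. *Pattern Recognition Letters*, *27*, 830–837.

Kuncheva, L. I., & Hoare, Z. S. J. (2008). Error-dependency relationships for the Naïve Bayes classifier with binary features. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *30*.

Ng, A. Y., & Jordan, M. I. (2001). On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. *Advances in Neural Information Processing Systems*, *14*.

Rish, I., Hellerstein, J., & Thathachar, J. (2001). *An analysis of data characteristics that affect naive Bayes performance* (Technical Report RC 21993). IBM Research.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. *Combinatorial Mathematics and Its Applications* (pp. 104–127). University of North Carolina Press.

Wainwright, M. J., & Jordan, M. I. (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, *1*, 1–305.

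Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC 2006* (pp. 140–149).

Williams, C. K. I. (2024). Naïve Bayes classifiers and one-hot encoding of categorical variables. arXiv:2404.18190.

Zhang, H. (2004). The optimality of naive Bayes. *Proceedings of FLAIRS 2004*.

Ziegler, G. M. (1995). *Lectures on polytopes*. New York: Springer.
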